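\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\In}{\mathcal I_n}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\textbf{A sharp limit on the number of impact points in the oracle chi-square test under Bolthausen's mixing conditions}}
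\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many point-impact effects can be tested jointly by a chi-square score test in a spatial semi-functional linear regression model. We study the oracle score, for which the slope, the spatial surface and the $A$ candidate locations are given, on a rectangle of $N$ sites in $\Z^d$, $d\ge2$, with comparable sides. Uniformly in $A$, the whitened score field has $p$ moments in every direction and satisfies Bolthausen's mixing conditions with $\alpha_{1,\infty}(u)=O(u^{-\theta})$. Suppose that $\gamma=1-2/p-d/\theta>0$ and $\theta(1-1/p)>2d$. We prove that, as $A\to\infty$, the statistic whitened by the true long-run covariance has its usual Gaussian limit uniformly over these fields if and only if $A=o(N^{\min(\gamma,2/d)})$. With eight moments, $\gamma=3/4-d/\theta$. The obstruction at $N^\gamma$ is an explicit model with bounded curves and uncorrelated, strictly exogenous errors. For $N^\gamma\ll A\ll N$ it drives the worst-case size to one, even if the score is whitened by the empirical error variance and design matrix. The matching limit theorem rests on two successive applications of Stein's identity.
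\end{abstract}

\noindent\textbf{Keywords:} Random fields CLT, Growing dimension, Strong mixing, Points of impact, Stein's method.

\section{Introduction}

A scalar response may depend on a curve both through an integral and through the values of the curve at a few times, called points of impact \citep{ms,kps}. \citet{bouka} study this situation for curves collected on a spatial lattice. Their model is
\begin{equation}\label{eq:model}
Y_i=\langle\Psi,X_i\rangle+\eta^\top X_{i,\tau}+r(s_i)+\xi_i,\qquad i\in\In\subset\Z^d,
\end{equation}
where $\Psi$ is a functional slope, $r$ is a spatial surface evaluated at the rescaled site $s_i$, and $X_{i,\tau}=(X_i(\tau_1),\ldots,X_i(\tau_A))^\top$. The hypothesis of interest is
\[
H_0:\eta=0.
\]
For fixed $A$, they compare a quadratic score statistic $D_n$ with the $\chi^2_A$ law by means of the central limit theorem of \citet{bolt}. They require eight moments, summable finite-set mixing coefficients, and $\alpha_{1,\infty}(u)=O(u^{-\theta})$ with $\theta>8d$. Their conclusion proposes letting $A\to\infty$, so that $(D_n-A)/\sqrt A$ becomes Gaussian. We determine how far this extension can go for the leading term of their score.

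For $N$ independent vectors with bounded fourth moments, the corresponding answer is $A=o(N)$ \citep{ps,xzw,fk}. The closest work to ours is that of \citet{fk}, who prove this by Stein's method, show that the condition is necessary, and also treat $m$-dependent sequences. High-dimensional Gaussian approximations under mixing, such as those of \citet{ccw} for time series and \citet{kks} for spatial data, concern hyperrectangles and related sets. \citet{gs} show that serial dependence can alter the limiting variance of Wald statistics of growing dimension. We know of no earlier sharp dimension threshold for the squared Euclidean norm under Bolthausen's conditions.

Our contribution is such a threshold. Let $N=|\In|$, let the score have $p$ moments, and put
\[
\gamma=1-\frac2p-\frac d\theta .
\]
The inequality $\gamma>0$ is the usual condition for the central limit theorem in fixed dimension. The same number turns out to govern the admissible dimension. If $d\ge2$ and $\theta(1-1/p)>2d$, the Gaussian approximation of the exactly whitened oracle statistic holds uniformly if and only if
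\begin{equation}\label{eq:threshold}
A=o\bigl(N^{\min(\gamma,\,2/d)}\bigr).
\end{equation}
In the setting of \citet{bouka}, the exponent is $3/4-2/\theta$ for $d=2$ and $\min(3/4-3/\theta,2/3)$ for $d=3$.

The term $2/d$ is the classical edge effect \citep{guyon}. The term $\gamma$ has the following origin. Suppose that the whole region shares a hidden state, which affects each site with probability $q$ and leaves its marginal law unchanged. Two distant pairs of sites both feel the state with probability of order $q^2$, so summability of the finite-set coefficients permits $q=N^{-1/2}$. The moment condition permits squared amplitude $q^{-2/p}$ at the affected sites, and the bound on $\alpha_{1,\infty}$ permits clusters of $q^{-d/\theta}$ such sites. The state can therefore change the variance of every coordinate by $q^\gamma$. This moves the statistic by $AN^{-\gamma/2}$, which matches its standard deviation when $A\asymp N^\gamma$.

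The harder task is to show that nothing else goes wrong earlier. Strong mixing provides no dimension-free coupling with independent vectors, and the assumptions do not directly bound the mixing coefficient between two large blocks. We use Stein's identity once to express the variance of the statistic through a local covariance matrix. We then use it again to show that the score cannot align with the error of that matrix.

Section~\ref{sec:method} defines the statistics, Section~\ref{sec:results} contains the assumptions and results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Testing methodology}\label{sec:method}

\subsection{Spatial lattice and notation}

Let $d\ge2$ and $\In=\prod_{k=1}^d\{1,\ldots,n_k\}$. We consider a sequence of such rectangles with $N=\prod_kn_k\to\infty$ and $\max_kn_k\le C_0\min_kn_k$. The number $A=A_n$ tends to infinity. The distinct locations $\tau_1,\ldots,\tau_A$ are deterministic. They and the law of the data may depend on $n$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\norm\cdot_F$ and $\norm\cdot_\op$ for the Frobenius and operator norms, and $\norm\cdot_s$ for the $L^s$ norm of a random variable. Lattice distances are measured in the supremum norm.

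\begin{definition}[Score field]
The score field is $Z_i=\xi_iX_{i,\tau}\in\R^A$, $i\in\Z^d$. Its autocovariances are $\Gamma(h)=\Cov(Z_0,Z_h)$ and its long-run covariance is $\Omega=\sum_h\Gamma(h)$.
\end{definition}

\subsection{Test statistics}

Under $H_0$, the residual computed from the true $\Psi$ and $r$ in \eqref{eq:model} equals $\xi_i$. The oracle score is thus $V_n=N^{-1/2}\sum_{i\in\In}Z_i$. Exact whitening gives
\[
D_n^\circ=V_n^\top\Omega^{-1}V_n,\qquad S_n^\circ=\frac{D_n^\circ-A}{\sqrt A}.
\]
Put $\sigma^2=\E\xi_0^2$ and $\Theta=\Cov(X_{0,\tau})$. The simplified calibration of \citet{bouka} is designed for the case
\begin{equation}\label{eq:special}
\Omega=\sigma^2\Theta .
\end{equation}
Its oracle version is
\[
D_n=\frac{V_n^\top\widehat\Theta^{-1}V_n}{\widehat\sigma^2},\qquad S_n=\frac{D_n-A}{\sqrt A},
\]
where $\widehat\sigma^2=N^{-1}\sum_i\xi_i^2$ and $\widehat\Theta=N^{-1}\sum_iX_{i,\tau}X_{i,\tau}^\top$. We set $D_n=0$ when it is undefined. The chi-square calibration corresponds to the limit $\mathcal N(0,2)$ for the standardized statistics.

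\section{Assumptions and main results}\label{sec:results}

\subsection{Assumptions}

Let $\alpha_{k,l}(u)$ be the supremum of $|\Pp(E\cap E')-\Pp(E)\Pp(E')|$ over $E\in\sigma(Z_i:i\in S)$ and $E'\in\sigma(Z_i:i\in S')$, where $|S|\le k$, $|S'|\le l$ and $\operatorname{dist}(S,S')\ge u$. Throughout, $p>2$ and $\theta>0$ are fixed and finite, and $\gamma=1-2/p-d/\theta>0$.

\begin{assumption}[Uniform spatial mixing]\label{as:mix}
The score field is centered and strictly stationary, $\Omega$ is well defined and positive definite, and
\begin{gather*}
\alpha_{1,\infty}(u)\le Mu^{-\theta}\quad(u\ge1),\qquad
\sum_{u\ge1}u^{d-1}\alpha_{k,l}(u)\le M\quad(k+l\le4),\\
\norm{a^\top Z_0}_p\le M(a^\top\Omega a)^{1/2}\quad(a\in\R^A).
\end{gather*}
The constant $M$ does not depend on $n$. The class of these fields is denoted by $\mathcal C(A,M)$.
\end{assumption}

\begin{assumption}[Mixing exponent]\label{as:theta}
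$\theta(1-1/p)>2d$.
\end{assumption}

\begin{remark}
For a fixed field, with $p=8$ and $\theta>8d$, membership in some $\mathcal C(A,M)$ is exactly Assumption~3.1 of \citet{bouka}. The moment bound is normalized so that the class, like $D_n^\circ$, is invariant under invertible linear maps. Assumption~\ref{as:theta} is needed only for sufficiency. It follows from $\gamma>0$ whenever $p\le3$ or $\theta\ge3d$.
\end{remark}

\subsection{Block sums and local covariance matrices}

For $B\subset\In$ put $U_B=N^{-1/2}\sum_{i\in B}\Omega^{-1/2}Z_i$. For $u$ a power of two, a \emph{$u$-block} is a nonempty set $\In\cap(uk+\{0,\ldots,u-1\}^d)$ with $k\in\Z^d$. Two $u$-blocks are \emph{adjacent}, written $b\sim c$, if their indices $k$ are at distance at most one. In particular $b\sim b$, and nonadjacent $u$-blocks are at distance greater than $u$. Let $m$ be the smallest power of two with
\begin{equation}\label{eq:m}
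m^d\ge N^\nu,\qquad \nu=\frac{d(1+\gamma)}{2\theta(1-1/p)}.
\end{equation}

\begin{lemma}[Moments of block sums]\label{lem:mom}
Under Assumption~\ref{as:mix}, for each $2\le\kappa<2/(1-\gamma)$ there is a constant $C$ such that
\[
\norm{a^\top U_B}_\kappa\le C|a|(|B|/N)^{1/2}\qquad(a\in\R^A,\ B\subset\In).
\]
\end{lemma}

\begin{lemma}[Concentration of local covariance matrices]\label{lem:cov}
Under Assumptions~\ref{as:mix} and~\ref{as:theta}, let $\mathcal P$ be any set of ordered pairs of adjacent $m$-blocks and let $\Sigma_{\mathcal P}=\sum_{(b,c)\in\mathcal P}U_bU_c^\top$. Then
\[
\E\norm{\Sigma_{\mathcal P}-\E\Sigma_{\mathcal P}}_F+\E|\tr(\Sigma_{\mathcal P}-\E\Sigma_{\mathcal P})|\le CAN^{-\gamma/2}.
\]
\end{lemma}

\subsection{Main asymptotic results}

\begin{theorem}[Gaussian limit below the threshold]\label{thm:clt}
Suppose that Assumptions~\ref{as:mix} and~\ref{as:theta} hold, $A\to\infty$ and $A=o(N^\gamma)$. Then
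\[
\frac{D_n^\circ-\E D_n^\circ}{\sqrt A}\xrightarrow{\mathcal D}\mathcal N(0,2),
\qquad
|\E D_n^\circ-A|\le CAN^{-\min(\gamma/2,\,1/d)}.
\]
\end{theorem}

\begin{theorem}[Failure from the threshold on]\label{thm:ex}
There are constants $M_0,C_1$, depending only on $d,p,\theta,C_0$, with the following property. Fix $t>0$ and $\lambda\in(0,1]$, and suppose that $t^2N^\gamma\le A=o(N)$. For all large $n$ there is a centered stationary field $(\xi_i,X_i)$ such that:
\begin{enumerate}
\item[(i)] the score field belongs to $\mathcal C(A,M_0)$ and satisfies \eqref{eq:special};
\item[(ii)] the curves are continuous and bounded by one, $\Theta\ge I/4$, the errors are uncorrelated, and $\E(\xi_i\mid X_j,\,j\in\Z^d)=0$;
\item[(iii)] $S_n=S_n^\circ+o_p(1)$ and
\[
S_n^\circ=T_n+t(F_n-\E F_n)+o_p(1).
\]
Here the conditional law of $T_n$ given $F_n$ converges weakly in probability to $\mathcal N(0,2)$, and $F_n\in[0,1]$ satisfies
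\[
\Pp(F_n=0)\ge1-e^{-\lambda},\qquad\Pp(F_n=1)\ge e^{-C_1\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Let $M$ be a sufficiently large constant and let $A\to\infty$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:theta}, $S_n^\circ\xrightarrow{\mathcal D}\mathcal N(0,2)$ for every sequence of fields in $\mathcal C(A,M)$ if and only if \eqref{eq:threshold} holds.
\item[(ii)] If $A/N^\gamma\to\infty$ and $A=o(N)$, then for every level $\alpha\in(0,1)$,
\[
\sup\Pp\bigl(\min(D_n^\circ,D_n)>\chi^2_{A,1-\alpha}\bigr)\longrightarrow1,
\]
where the supremum is over null models that satisfy \eqref{eq:special} and have score field in $\mathcal C(A,M)$.
\end{enumerate}
\end{corollary}

The failure also occurs when the law of the data does not change with $n$.

\begin{proposition}[A single field]\label{prop:fixed}
Suppose that $A/N^\gamma\to\infty$ and $A=o(N)$. There are one stationary field $(\xi_i,X_i)$ with bounded continuous curves, one sequence $\tau_1,\tau_2,\ldots$ and one constant $M$ such that, for every $k$, the score field at $\tau_1,\ldots,\tau_k$ belongs to $\mathcal C(k,M)$, while $S_n^\circ\to+\infty$ in probability along a subsequence.
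\end{proposition}

\begin{remark}
For $p=8$ and $d\in\{2,3\}$, the range $A=O(N^{5/8})$ is valid for $S_n^\circ$ for every $\theta>8d$, and no larger exponent has this property. The fields of Theorem~\ref{thm:ex} keep $\sum_uu^{d-1}\alpha_{k,l}(u)$ bounded for each finite $k,l$. Imposing summability for larger finite sets would therefore leave the threshold unchanged.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:mix} and~\ref{as:theta}, the exactly whitened oracle test can be calibrated by the chi-square law uniformly for $o(N^{\min(\gamma,2/d)})$ impact points and no more. The obstruction at $N^\gamma$ is a random shift, which no deterministic recentering removes. It is present under \eqref{eq:special} and survives whitening by $\widehat\sigma^2\widehat\Theta$.

Sufficiency is proved only for $D_n^\circ$; for $D_n$ we prove only the obstruction. We make no claim about statistics that use estimates of $\Psi$, $r$ or $\tau$, or a lag-window estimate of $\Omega$. It also remains to find the threshold when Assumption~\ref{as:theta} fails, and when a faster decay of $\alpha_{2,2}$ is imposed.

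\appendix
\section{Technical Proofs}\label{sec:proofs}

Constants $C$ never depend on $n$ or $A$. In Sections~\ref{sec:prelim}--\ref{sec:pclt} we take $\Omega=I$, without loss of generality. Davydov's covariance inequality \citep[Section 1.2.2]{doukhan} then gives the following. If $Y$ is a function of the sites at distance at least $u\ge0$ from $i$, and $1/p+1/s<1$, then
\begin{equation}\label{eq:dav}
|\E(a^\top Z_i\,Y)|\le C|a|\,\norm Y_s\,(1+u)^{-\theta(1-1/p-1/s)}.
\end{equation}
For $u=0$ this is H\"older's inequality. Since $\theta(1-2/p)=d+\theta\gamma$, it follows that
\begin{equation}\label{eq:gam}
\norm{\Gamma(h)}_\op\le C(1+\norm h_\infty)^{-d-\theta\gamma}.
\end{equation}

\subsection{Preliminary Lemma}\label{sec:prelim}

The next lemma is the core of the sufficiency proof and involves no mixing coefficients. The device of deleting a neighborhood inside Stein's identity is the one used by \citet{bolt}.

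\begin{lemma}\label{lem:stein}
For each $n$, let $(U_b)$ be a finite family of random vectors in $\R^A$, and let $\sim$ be a reflexive symmetric relation of uniformly bounded degree on the indices. Put
\[
V=\sum_bU_b,\qquad G=\sum_bU_bU_b^\top,\qquad\Sigma=\sum_{b\sim c}U_bU_c^\top,
\]
the last sum being over ordered pairs. Let $G_0$ be deterministic with $\norm{G_0}_\op\le C$, and let $\delta\to0$ with $\delta\sqrt A\ge1$. Suppose that
\begin{enumerate}
\item[(a)] $|U_b|^2\le\delta\sqrt A$ for all $b$;
\item[(b)] $\sum_b\E|\E(U_b\mid U_c,\,c\not\sim b)|\to0$;
\item[(c)] $|V|=O_p(\sqrt A)$ and
\[
\zeta:=\frac{\norm{G-G_0}_F+\norm{\Sigma-I}_F+(\sum_b|U_b|^4)^{1/2}}{\delta\sqrt A}=o_p(1).
\]
\end{enumerate}
Then $W:=(|V|^2-\tr\Sigma)/\sqrt A\xrightarrow{\mathcal D}\mathcal N(0,2)$.
\end{lemma}

\begin{proof}
For a function $F$ of the family, let $F^b$ be its value after $U_c$ is replaced by $0$ for all $c\sim b$. Put $\nabla_bF=F-F^b$ and, for real $F$, $|\nabla F|^2=\sum_b(\nabla_bF)^2$. If $F$ is a uniformly bounded $\R^A$-valued function, then (b) gives
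\begin{equation}\label{eq:ibp}
\sum_b\E\langle U_b,F^b\rangle\to0.
\end{equation}

\emph{Step 1: a weight that is stable under deletion.} Let $\mathcal N_b$ be the set of indices within two steps of $b$, and define
\begin{gather*}
\rho=(1+|V|^2/A)^{1/2}+\zeta,\qquad x_c=\frac{\langle U_c,V\rangle}{\sqrt A},\qquad R^2=\rho^2+\sum_cx_c^2=\rho^2+\frac{V^\top GV}A,\\
\mu_b=\sum_{c\in\mathcal N_b}|U_c|,\qquad z_b=\sum_{c\in\mathcal N_b}|x_c|+\frac{\mu_b^2}{\sqrt A}.
\end{gather*}
These definitions give the deterministic bounds
\begin{equation}\label{eq:det}
\norm G_F\le C\rho\sqrt A,\quad\norm{G+I}_\op\le C\delta\rho\sqrt A,\quad\sum_b\mu_b^4\le C\delta^2\zeta^2A,\quad\sum_bz_b^2\le CR^2.
\end{equation}
The second bound implies $R^2/A\le C\delta^2\rho^3$. We have $\nabla_bV=\sum_{c\sim b}U_c$ and $\bigl|\nabla_b|V|^2\bigr|\le2\sqrt A\,z_b$. Therefore
\[
|\nabla_b\rho|\le\frac{\min(\mu_b,z_b)}{\sqrt A}+\frac{C\mu_b^2}{\delta\sqrt A}.
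\]
By (a), $|\nabla_b\rho|\le C$. By \eqref{eq:det}, $|\nabla\rho|\le C(\zeta+\delta)\rho^2$. Fix $\beta\in(0,1]$ and put $w=e^{-\beta\rho}$. Then
\begin{equation}\label{eq:w}
w^b\le Cw,\qquad|\nabla w|\le Cw(\zeta+\delta)\rho^2\le Cw\rho^3.
\end{equation}
Constants may now depend on $\beta$. Note that $w\rho^k$ is bounded for each $k$.

\emph{Step 2: quadratic forms in $V$.} Let $H$ be one of
\[
G,\qquad\Sigma-I,\qquad L:=\sum_b\min(1,|U_b|)\,U_bU_b^\top,
\]
and let $\psi$ be a uniformly bounded real function of the family. We claim that
\begin{equation}\label{eq:key}
\frac{|\E[w\psi\,V^\top HV]|}A\le C\,\E\Bigl[w\rho\frac{\norm H_F}{\sqrt A}\Bigr]+C\delta\,\E\bigl[w\rho R(\rho^3+|\nabla\psi|)\bigr]+o(1).
\end{equation}
With $P=G+I$ we have $-CP\le H\le CP$, so $F=w\psi HV/A$ is bounded by \eqref{eq:det}. By \eqref{eq:ibp} it suffices to bound $\sum_b|\langle U_b,\nabla_bF\rangle|$. Write
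\[
A\nabla_bF=\nabla_b(w\psi)\,HV+(w\psi)^b\,H\nabla_bV+(w\psi)^b\,(\nabla_bH)V^b .
\]
For the first term, use Cauchy--Schwarz, $|\nabla(w\psi)|\le Cw(\rho^3+|\nabla\psi|)$, and
\[
\Bigl(\sum_b\langle U_b,HV\rangle^2\Bigr)^{1/2}\le|P^{1/2}HV|\le\norm P_\op\norm{P^{-1/2}HP^{-1/2}}_\op|P^{1/2}V|\le C\delta\rho AR .
\]
For the second term, with $|H|=(H^2)^{1/2}$,
\[
\sum_{b\sim c}|U_b^\top HU_c|\le C\tr(|H|G)\le C\rho\sqrt A\,\norm H_F .
\]
For the third term, $\nabla_bH$ is a combination, with bounded coefficients, of the matrices $U_cU_{c'}^\top$ with $c,c'\in\mathcal N_b$. Also $|\langle U_{c'},V^b\rangle|\le\sqrt A\,z_b$. Hence
\[
\sum_b|\langle U_b,(\nabla_bH)V^b\rangle|\le C\sqrt A\sum_b\mu_b^2z_b\le C\delta\rho AR .
\]
Together with $w^b\le Cw$, these estimates prove \eqref{eq:key}.

Take $H=G$ and $\psi=1$ in \eqref{eq:key}. This gives $\E[wR^2]\le C+C(\E[wR^2])^{1/2}$. The expectation is finite by (a), so it is bounded. Applying this with $\beta/2$ in place of $\beta$, we get
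\begin{equation}\label{eq:R}
\E[w\rho^kR^2]=O(1)\qquad\text{for every }k.
\end{equation}
Thus the second term of \eqref{eq:key} is $O(\delta)$ whenever $|\nabla\psi|\le CR$.

For the other two choices of $H$, the first term also vanishes. Indeed $\norm{\Sigma-I}_F\le\delta\rho\sqrt A$. Moreover $0\le L\le G$ and $\tr L\le(\tr G)^{1/2}(\sum_b|U_b|^4)^{1/2}\le C\delta\rho^2A$, so
\[
\norm L_F^2\le\tr(LG)\le C\tr L+\norm G_F\norm{G-G_0}_F\le C\delta\rho^2A .
\]
Consequently, if $|\nabla\psi|\le CR$,
\begin{equation}\label{eq:align}
\E[w\psi\,V^\top(\Sigma-I)V]=o(A),\qquad\E[w\rho\,V^\top LV]=o(A).
\end{equation}
The extra factor $\rho$ is again absorbed by passing to $\beta/2$.

\emph{Step 3: the Stein equation.} We have $W=\sum_by_b$ with $y_b=\langle U_b,V^b\rangle/\sqrt A$, and
\[
y_b=x_b+O(\mu_b^2/\sqrt A),\qquad\nabla_bW=2\sum_{c\sim b}x_c+O(\mu_b^2/\sqrt A).
\]
Both quantities are $O(z_b)$, and by \eqref{eq:det},
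\begin{equation}\label{eq:carre}
\sum_by_b\nabla_bW=2V^\top\Sigma V/A+O(\delta\rho R).
\end{equation}
Let $\phi,\phi',\phi''$ be bounded. Applying \eqref{eq:ibp} to $F=w\phi(W)V/\sqrt A$ gives
\[
\E[wW\phi(W)]=\E\Bigl[w\sum_by_b\nabla_b\phi(W)\Bigr]+\E\sum_by_b\phi(W^b)\nabla_bw+o(1).
\]
By \eqref{eq:w}, the second expectation is at most $C\E[wR(\zeta+\delta)\rho^2]$ in absolute value. This tends to zero by Cauchy--Schwarz, \eqref{eq:R}, (c) and bounded convergence.

In the first expectation, replace $\nabla_b\phi(W)$ by $\phi'(W)\nabla_bW$. Since $|x_c|\le\rho|U_c|$, the sum changes by at most
\[
C\sum_bz_b^2\min(1,z_b)\le C\sum_cx_c^2\min(1,|x_c|)+\frac CA\sum_b\mu_b^4\le C\rho\frac{V^\top LV}A+C\delta^2\rho^2 .
\]
The function $\psi=\phi'(W)$ satisfies $|\nabla\psi|\le CR$. So \eqref{eq:R}--\eqref{eq:carre} yield
\[
\E[wW\phi(W)]=2\E[w\phi'(W)|V|^2/A]+o(1).
\]
Taking $\phi=\tanh$ shows that $\E[w|W|]=O(1)$. Since $\bigl||V|^2/A-1\bigr|\le|W|/\sqrt A+\delta\rho$, we conclude that
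\[
\E\bigl[w\{2\phi'(W)-W\phi(W)\}\bigr]\to0 .
\]

Let $f$ be bounded with bounded derivative and with mean zero under $\mathcal N(0,2)$. The equation $2\phi'(x)-x\phi(x)=f(x)$ has a solution with $\phi,\phi',\phi''$ bounded \citep[Lemma 2.4]{cgs}. Hence $\E[e^{-\beta\rho}f(W)]\to0$ for each $\beta$. As $\rho=O_p(1)$, letting $\beta\downarrow0$ gives $\E f(W)\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom} (Moments of block sums)}

\begin{proof}
This is a form of the moment inequality of \citet{ded01}, and we include the short argument. Let $|a|=1$ and $y_i=a^\top Z_i$. Let $K$ be the largest value of $\norm{\sum_{i\in B'}y_i}_\kappa$ over $B'\subset B$, attained at $B'$. It is finite because $\kappa<p$. With $\psi(x)=|x|^{\kappa-2}x$,
\[
K^\kappa=\sum_{i\in B'}\E\Bigl[y_i\,\psi\Bigl(\sum_{j\in B'}y_j\Bigr)\Bigr].
\]
For each $i$, add the $y_j$ in order of decreasing distance from $i$, and write $\psi(\sum_jy_j)$ as the sum of the resulting increments. The increment at $j$ depends only on sites at distance at least $\norm{i-j}_\infty$ from $i$. Since
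\[
|\psi(x+y)-\psi(x)|\le C|y|(|x|^{\kappa-2}+|x+y|^{\kappa-2}),
\]
its $L^s$ norm is at most $CK^{\kappa-2}$, where $1/s=1/p+1-2/\kappa$. By \eqref{eq:dav},
\[
K^\kappa\le C|B|K^{\kappa-2}\sum_{h\in\Z^d}(1+\norm h_\infty)^{-\theta(2/\kappa-2/p)}.
\]
The series converges because $2/\kappa>1-\gamma=2/p+d/\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov} (Concentration of local covariance matrices)}

\begin{proof}
Assumption~\ref{as:theta} and the inequalities $1-1/p<1+\gamma<2(1-1/p)$ give
\begin{equation}\label{eq:nu}
\nu<\frac{1+\gamma}4<\frac12,\qquad\frac d{2\theta}<\nu<\frac d\theta<1-\gamma .
\end{equation}
Define $s$ by
\begin{equation}\label{eq:s}
(1-\nu)(1-1/s)=\gamma/2 .
\end{equation}
By \eqref{eq:nu}, $1<s<2$ and $2s<2/(1-\gamma)$.

It suffices to prove, for unit vectors $a,a'$, that
\begin{equation}\label{eq:scalar}
\E|a^\top(\Sigma_{\mathcal P}-\E\Sigma_{\mathcal P})a'|\le CN^{-\gamma/2}.
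\end{equation}
The trace bound then follows by summing over a basis. For the Frobenius bound, let $g,g'$ be independent standard Gaussian vectors. The singular value decomposition and Jensen's inequality give $\norm H_F\le(\pi/2)\E|g^\top Hg'|$ for every fixed matrix $H$, and $\E(|g||g'|)\le A$.

Put $y_i=a^\top Z_i$, $y_i'=a'^\top Z_i$ and $P_{bc}=(a^\top U_b)(a'^\top U_c)$. Let $m_0\le m$ be the smallest power of two not less than $N^{1/(2\theta)}$. For dyadic $u\in[m_0,m]$, let $Q_u$ be the sum of $P_{bc}$ over the adjacent $u$-blocks $(b,c)$ whose enclosing $m$-blocks form a pair in $\mathcal P$. Then $Q_m=a^\top\Sigma_{\mathcal P}a'$.

\emph{Short lags.} Fix a lag $h$ and a set $B\subset\In$. The products $y_iy'_{i+h}$ are bounded in $L^{p/2}$. Split them according to whether their absolute value exceeds $K=N^{1/p}$. The large parts have total $L^1$ norm at most $CNK^{1-p/2}$. The distance between $\{i,i+h\}$ and $\{j,j+h\}$ is the least of $\norm{i-j}_\infty$ and $\norm{i-j\pm h}_\infty$. By summability of $\alpha_{2,2}$, the sum of the bounded parts therefore has variance at most $CNK^2$, uniformly in $h$. Hence
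\[
\E\Bigl|\frac1N\sum_{i\in B}(y_iy'_{i+h}-\E y_iy'_{i+h})\Bigr|\le CN^{-1/2+1/p}.
\]
At most $Cm_0^d$ lags occur in $Q_{m_0}$, so
\[
\E|Q_{m_0}-\E Q_{m_0}|\le CN^{d/(2\theta)-1/2+1/p}=CN^{-\gamma/2}.
\]

\emph{Longer lags.} Let $m_0\le u<m$ and $\Delta=Q_{2u}-Q_u$. This is a sum of $P_{bc}$ over nonadjacent $u$-blocks with adjacent parents, so each block occurs a bounded number of times. Let $\Delta^b$ be the sum with all terms that involve a block adjacent to $b$ removed. Put
\[
\varepsilon=(u^d/N)^{1-1/s},\qquad\psi(x)=\max(-1,\min(1,x/\varepsilon)).
\]
Then $|\Delta|\le\varepsilon+\Delta\psi(\Delta)$ and $|\psi(x)-\psi(x')|\le2|(x-x')/\varepsilon|^{s-1}$. Therefore
\[
\E|\Delta|\le\varepsilon+\sum_{(b,c)}|\E P_{bc}\psi(\Delta^b)|+2\varepsilon^{1-s}\sum_{(b,c)}\E\bigl[|P_{bc}||\Delta-\Delta^b|^{s-1}\bigr].
\]
For $i\in b$ and $j\in c$, the variable $y_j'\psi(\Delta^b)$ depends only on sites at distance more than $u$ from $i$. There are at most $CNu^d$ such pairs $(i,j)$ in all, so \eqref{eq:dav} bounds the first sum by $Cu^{-\theta\gamma}$.

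By Lemma~\ref{lem:mom} with $\kappa=2s$, both $P_{bc}$ and $\Delta-\Delta^b$ have $L^s$ norm at most $Cu^d/N$. There are at most $CN/u^d$ pairs $(b,c)$, so the last term is at most $C\varepsilon^{1-s}(u^d/N)^{s-1}=C\varepsilon$. Summing over dyadic $u$ and using \eqref{eq:s},
\[
\E|Q_m-Q_{m_0}|\le Cm_0^{-\theta\gamma}+C(m^d/N)^{1-1/s}\le CN^{-\gamma/2}.
\]
This proves \eqref{eq:scalar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt} (Gaussian limit below the threshold)}\label{sec:pclt}

\begin{proof}
Form $V=V_n$, $G$ and $\Sigma$ from the sums $U_b$ over the $m$-blocks, and put $G_0=\E G$. By \eqref{eq:gam}, $\norm{G_0}_\op\le C$ and
\begin{align}
\norm{\E VV^\top-\E\Sigma}_\op&\le Cm^{-\theta\gamma}\le CN^{-\gamma/2},\label{eq:b1}\\
\norm{\E VV^\top-I}_\op&\le C\sum_h\min\Bigl(1,\frac{\norm h_\infty}{N^{1/d}}\Bigr)\norm{\Gamma(h)}_\op\le CN^{-\min(\gamma/2,1/d)}.\label{eq:b2}
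\end{align}
The last step uses $\min(1,x)\le x^e$ with $e=\min(d\gamma/2,1)<\theta\gamma$. Taking the trace in \eqref{eq:b2} proves the bound on $\E D_n^\circ-A$, and shows that $|V|=O_p(\sqrt A)$.

Put $K=N^{1-\nu}$. There are at most $CK$ blocks. Lemma~\ref{lem:mom} and Minkowski's inequality give $\E|U_b|^\kappa\le C(A/K)^{\kappa/2}$. With $s$ as in \eqref{eq:s},
\[
\E\Bigl(\sum_b|U_b|^4\Bigr)^{1/2}\le\Bigl(\sum_b\E|U_b|^{2s}\Bigr)^{1/s}\le CAK^{1/s-1}=CAN^{-\gamma/2}=o(\sqrt A).
\]
By Lemma~\ref{lem:cov}, \eqref{eq:b1} and \eqref{eq:b2}, also $\E\norm{G-G_0}_F+\E\norm{\Sigma-I}_F=o(\sqrt A)$. We can thus choose $\delta\to0$ so slowly that condition (c) of Lemma~\ref{lem:stein} holds and
\[
\delta\sqrt A\ge\max(1,AN^{-\gamma/2}).
\]

Next we check (b). Let $\mathcal F_b$ be generated by the sites in blocks not adjacent to $b$. For $i\in b$, inequality \eqref{eq:dav} with $s=\infty$ and definition \eqref{eq:m} give
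\[
\E|a^\top\E(Z_i\mid\mathcal F_b)|\le C|a|m^{-\theta(1-1/p)}\le C|a|N^{-(1+\gamma)/2}.
\]
Averaging over a standard Gaussian $a$ yields $\E|\E(Z_i\mid\mathcal F_b)|\le C\sqrt A\,N^{-(1+\gamma)/2}$. Hence
\[
\sum_b\E|\E(U_b\mid\mathcal F_b)|\le C(A/N^\gamma)^{1/2}\to0 .
\]

To obtain (a), put $\widetilde U_b=U_b\mathbf 1\{|U_b|^2\le\delta\sqrt A\}$. For $2\le\kappa<2/(1-\gamma)$,
\[
\sum_b\E|U_b-\widetilde U_b|\le CK(A/K)^{\kappa/2}(AN^{-\gamma/2})^{(1-\kappa)/2}\le CN^{\gamma(\kappa+1)/4-(1-\nu)(\kappa/2-1)}.
\]
As $\kappa\uparrow2/(1-\gamma)$, the exponent tends to $\frac\gamma{1-\gamma}\bigl(\nu-\frac{1+\gamma}4\bigr)$, which is negative by \eqref{eq:nu}. So the sum tends to zero, and $(\widetilde U_b)$ satisfies (b). Since $\delta\sqrt A\ge1$, the two families also coincide with probability tending to one. Thus $(\widetilde U_b)$ satisfies (a)--(c), and Lemma~\ref{lem:stein} gives
\[
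(D_n^\circ-\tr\Sigma)/\sqrt A\xrightarrow{\mathcal D}\mathcal N(0,2).
\]
Finally, $\E|\tr\Sigma-\E D_n^\circ|\le CAN^{-\gamma/2}=o(\sqrt A)$ by Lemma~\ref{lem:cov} and \eqref{eq:b1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex} (Failure from the threshold on)}

A random variance common to all coordinates also underlies the independent example of \citet[Proposition 3.1]{fk}, where its fluctuation has order $N^{-1/2}$. A random limiting variance appears in the theorem of \citet{ded98} when only $\alpha_{1,\infty}$ is controlled. Here we produce a fluctuation of order up to $N^{-\gamma/2}$ within all of Assumption~\ref{as:mix}.

\begin{proof}
\emph{Step 1: construction.} Put $q=N^{-1/2}$ and $\varepsilon=t/\sqrt A$. Then $\varepsilon\le q^\gamma$ and $q=o(\varepsilon)$. Let $\ell$ be the largest even integer with $\ell^d\le\min(q^{-d/\theta},\varepsilon/q)$, and define $h>0$ by $q\ell^dh^2=\varepsilon$. For large $n$,
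\begin{equation}\label{eq:par}
\ell\to\infty,\qquad q\le\ell^{-\theta},\qquad q\ell^d\to0,\qquad1\le h^2\le2^dq^{-2/p}.
\end{equation}
For $x\in\Z^d$, take mutually independent variables
\[
J_x\sim\mathrm{Bernoulli}(\lambda/N),\qquad B_x\sim\mathrm{Bernoulli}(q/\ell^d),\qquad e_x,e_x'\text{ uniform on }\{-1,1\}^A.
\]
Let $\bar n=\max_kn_k$. The hidden state is $H_x=1$ if $J_y=0$ for all $y$ within distance $\bar n$ of $x$, and $H_x=0$ otherwise.

Call the cube $Q_x=x+\{0,\ldots,\ell-1\}^d$ \emph{active} if $B_x=1$. A site in no active cube is \emph{free}. Every other site is assigned to the lexicographically first $x$ whose cube is active and contains it. Define
\[
Z_i=\begin{cases}e_i&\text{if $i$ is free},\\ he_x'&\text{if $i$ is assigned to $x$ and $H_x=1$},\\ (-1)^{i_1-x_1}he_x'&\text{if $i$ is assigned to $x$ and $H_x=0$}.\end{cases}
\]
This field is centered and stationary, and each site is free with probability at least $1-q$.

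Put $F_n=N^{-1}\sum_{x\in\In}H_x$. If $J_y=1$ for some $y\in\In$, then $F_n=0$. If $J_y=0$ at the at most $(3\bar n)^d\le CN$ sites within distance $\bar n$ of $\In$, then $F_n=1$. This gives the two probability bounds in (iii).

\emph{Step 2: Assumption~\ref{as:mix}.} Let $|S|\le k$. Outside an event of probability $kq$, the family $(Z_i)_{i\in S}$ equals $(e_i)_{i\in S}$, which is independent of $(Z_j)_{j\notin S}$. Thus $\alpha_{k,\infty}(u)\le kq$ for all $u\ge1$.

Given $J=(J_x)$, sets of sites at distance at least $\ell$ are independent. By the symmetry of $e_x'$, the conditional law of a single $Z_i$ does not depend on $J$. Hence
\begin{equation}\label{eq:a1}
\alpha_{1,\infty}(u)\le\ell^{-\theta}\,\mathbf 1\{u<\ell\}\le u^{-\theta}.
\end{equation}

Now let $E,E'$ be events determined by finite sets $S,S'$ at distance $u\ge\ell$, with $|S|\le k$ and $|S'|\le l$. Their covariance equals that of $\Pp(E\mid J)$ and $\Pp(E'\mid J)$. The variable $\Pp(E\mid J)$ differs by at most $kq$ from the constant obtained by setting $H\equiv1$. It differs only if $H_x=0$ for some $x$ with $Q_x\cap S\ne\emptyset$, an event of probability at most $Ck\lambda$. Cauchy--Schwarz gives $\alpha_{k,l}(u)\le C_{k,l}\lambda q^2$. Moreover $\alpha_{k,l}(u)=0$ for $u>2\bar n+\ell$. Since $q^2\bar n^d\le C$,
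\begin{equation}\label{eq:a2}
\sum_uu^{d-1}\alpha_{k,l}(u)\le C_{k,l}(q\ell^d+\lambda).
\end{equation}

Call an active cube \emph{isolated} if it meets no other active cube. As $\ell$ is even, the sum of the $Z_i$ over an isolated cube $Q_x$ is $h\ell^dH_xe_x'$. The origin lies in an isolated active cube with probability $q+O(q^2)$, and in a nonisolated one with probability $O(q^2)$. Different coordinates are uncorrelated at all lags. Hence
\begin{equation}\label{eq:omega}
\Omega=\omega I,\qquad\omega=1+O(q)+qh^2\ell^d\{\E H_0+O(q)\}=1+\varepsilon\,\E F_n+o(\varepsilon).
\end{equation}
By Khintchine's inequality and \eqref{eq:par}, $\E|a^\top Z_0|^p\le C(1+qh^p)|a|^p\le C|a|^p$. So the field belongs to $\mathcal C(A,M_0)$ for large $n$, with $M_0$ independent of $t$ and $\lambda$.

\emph{Step 3: the limit of $S_n^\circ$.} Partition $\In$ into clusters: the single free sites, and the sets of sites assigned to the same $x$. Given $(J,B)$, we can write $V_n=\sum_ca_ce_c$, with fixed coefficients $a_c$ and independent uniform sign vectors $e_c$. Put $v=\sum_ca_c^2$.

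The free sites contribute $1+O_p(q)$ to $v$. An active cube contributes at most
\[
\varepsilon_0:=h^2\ell^{2d}/N=\varepsilon q\ell^d=o(\varepsilon),
\]
and exactly $\varepsilon_0H_x$ if it is isolated and contained in $\In$. The expected number of the other active cubes that meet $\In$ is $O\{(q+\ell/\bar n)Nq/\ell^d\}$, and $\varepsilon_0Nq/\ell^d=\varepsilon$. Given $J$, the sum $\varepsilon_0\sum_{x\in\In}B_xH_x$ has mean $\varepsilon F_n$ and variance at most $\varepsilon_0\varepsilon$. It follows that
\begin{equation}\label{eq:v}
v=1+\varepsilon F_n+o_p(\varepsilon),\qquad\sum_ca_c^4\le N^{-1}+O_p(\varepsilon_0\varepsilon)=o_p(1/A).
\end{equation}
Given $(J,B)$, the squared coordinates of $V_n$ are independent and identically distributed. They have mean $v$, variance $2v^2-2\sum_ca_c^4$ and fourth moment at most $Cv^4$. By Lyapunov's theorem, the conditional law of $T_n=(|V_n|^2-Av)/\sqrt A$ converges in probability to $\mathcal N(0,2)$. By \eqref{eq:omega} and \eqref{eq:v},
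\[
S_n^\circ=\frac{T_n+\sqrt A\,(v-\omega)}\omega=T_n+t(F_n-\E F_n)+o_p(1).
\]

\emph{Step 4: errors and curves.} Let $(L_i)$ be independent symmetric variables, independent of everything above, with $|L_i|=2$ with probability $\pi_0$ and $|L_i|=1$ otherwise. Put $\xi_i=L_i$ at free sites and $\xi_i=hL_i$ elsewhere. Set $X_{i,\tau}=Z_i/\xi_i$, interpolate linearly between the locations, and extend by constants beyond them.

The curves are bounded by one, the errors are uncorrelated, and $\Theta=(1-3\pi_0/4)I$. Changing the signs of all $L_i,e_x,e_x'$ preserves the joint law, fixes every curve and negates every error. This proves (ii).

Since $qh^2=\varepsilon/\ell^d=o(\varepsilon)$, we have $\sigma^2=(1+3\pi_0)(1+o(\varepsilon))$, where the second factor does not depend on $\pi_0$. Also $\E F_n\ge e^{-C_1}$ and
\[
(1+3\pi_0)(1-3\pi_0/4)=1+\tfrac94\pi_0(1-\pi_0).
\]
By \eqref{eq:omega} and continuity, some $\pi_0=O(\varepsilon)$ makes \eqref{eq:special} hold exactly. This completes (i).

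\emph{Step 5: empirical whitening.} We have $\widehat\Theta=\sum_cb_ce_ce_c^\top$ with $b_c=N^{-1}\sum_{i\in c}L_i^{-2}$. Put $b=\sum_cb_c\in[1/4,1]$. Averages of $L_i^2$ and $L_i^{-2}$ fluctuate by $O_p(q)$, and the nonfree sites contribute $O_p(qh^2)$ to $\widehat\sigma^2$. At a free site with $|L_i|=1$ we have $a_c^2=b_c$. Hence
\begin{equation}\label{eq:bc}
\widehat\sigma^2b=\omega+o_p(\varepsilon),\qquad\sum_c|a_c^2-b_c|=O_p(\varepsilon),\qquad A\max_cb_c\le\frac{A\ell^d}N\le t\sqrt{\frac AN}\to0 .
\end{equation}
Given $(J,B,L)$, Bernstein's inequality and a $1/4$-net of at most $9^A$ unit vectors \citep[Theorem 2.8.2 and Section 4.4]{ver} give, for $0<x<1$,
\[
\Pp\bigl(\norm{\widehat\Theta-bI}_\op>x\mid J,B,L\bigr)\le2\cdot9^A\exp\{-x^2/(C\max_cb_c)\}.
\]
By \eqref{eq:bc} this tends to zero. So $\Lambda=b\widehat\Theta^{-1}-I$ exists with probability tending to one, and $\norm\Lambda_\op=o_p(1)$. It satisfies the exact identity
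\[
\sum_cb_c\,e_c^\top\Lambda e_c=\tr(\Lambda\widehat\Theta)=bA-\tr\widehat\Theta=0 .
\]

Condition further on all the matrices $e_ce_c^\top$. This fixes $\Lambda$ and leaves the overall signs of the $e_c$ independent and uniform. The conditional mean of $V_n^\top\Lambda V_n$ is
\[
\sum_c(a_c^2-b_c)\,e_c^\top\Lambda e_c=o_p(A\varepsilon)=o_p(\sqrt A).
\]
Its conditional variance is at most $2\norm\Lambda_\op^2\norm{\sum_ca_c^2e_ce_c^\top}_F^2$. Given $(J,B)$, the last squared norm has expectation at most $Av^2+A^2\sum_ca_c^4$, which is $O_p(A)$ by \eqref{eq:v}. Thus $V_n^\top\Lambda V_n=o_p(\sqrt A)$, and
\[
D_n=\frac{|V_n|^2+V_n^\top\Lambda V_n}{\widehat\sigma^2b}=D_n^\circ+o_p(\sqrt A).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
(i) Sufficiency follows from Theorem~\ref{thm:clt}. For necessity, first take $Z_i=(g_i+g_{i+(1,0,\ldots,0)})/2$ with independent standard Gaussian vectors $g_i$. This is a score field: take independent signs $\xi_i$ and $X_{i,\tau}=\xi_iZ_i$. It belongs to $\mathcal C(A,M)$ and has $\Omega=I$. The statistic $D_n^\circ$ is distributed as $\{1-1/(2n_1)\}\chi_A^2$. So the limit $\mathcal N(0,2)$ forces $\sqrt A/n_1\to0$. Hence $A=o(N^{2/d})$, and in particular $A=o(N)$.

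Suppose that $A\ge t^2N^\gamma$ along a subsequence, for some $t>0$, and apply Theorem~\ref{thm:ex} with $\lambda=1$. Along a further subsequence, $S_n^\circ$ converges to the convolution of $\mathcal N(0,2)$ with a bounded nondegenerate law. This limit has variance greater than $2$. So $A=o(N^\gamma)$ is also necessary.

(ii) Theorem~\ref{thm:ex} applies for every $t$ and $\lambda$. The standardized critical value $(\chi^2_{A,1-\alpha}-A)/\sqrt A$ has a finite limit $z$. On $\{F_n=1\}$ the shift is at least $t(1-e^{-\lambda})$. The lower limit of the supremum is therefore at least
\[
e^{-C_1\lambda}\,\Pp\{\mathcal N(0,2)>z-t(1-e^{-\lambda})\}.
\]
Let $t\to\infty$ and then $\lambda\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
We choose indices $n(k)$ recursively, writing $A^{(k)}=A_{n(k)}$ and $A^{(0)}=0$. Let $Z^{(k)}$ be the score field of Theorem~\ref{thm:ex} at index $n(k)$, in dimension $A^{(k)}-A^{(k-1)}$, with $\lambda=2^{-k}$ and $t=4^k$. On $\{F_n=1\}$ its shift is at least $2^{k-1}$. We can therefore take $n(k)$ so large that the statistic $S^\circ_{n(k)}$ of $Z^{(k)}$ exceeds $2^{k-2}$ with probability tending to one as $k\to\infty$. We can also arrange that the parameters satisfy
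\[
q_k\ell_k^d\le2^{-k},\qquad\ell_k\ge2\ell_{k-1},\qquad A^{(k-1)}\le\sqrt{A^{(k)}}.
\]

Take these fields independent, and concatenate their coordinates into a sequence $(Z_{i,j})_{j\ge1}$. Strong mixing coefficients are subadditive over independent pairs of $\sigma$-fields \citep[Theorem 5.1]{bradley}. By \eqref{eq:a1}, the concatenated field has
\[
\alpha_{1,\infty}(u)\le\sum_{k:\,\ell_k>u}\ell_k^{-\theta}\le Cu^{-\theta}.
\]
By \eqref{eq:a2}, its finite-set sums are at most $C\sum_k2^{-k}$. Its long-run covariance is diagonal. For independent centered variables, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\norm{\sum_kY_k}_p^2\le C\sum_k\norm{Y_k}_p^2$. This yields the moment bound, with one constant, for every initial segment of coordinates.

Let $(\xi_i)$ be independent uniform signs, independent of these fields. Let $f_j$ be continuous tent functions with disjoint supports and peaks $f_j(\tau_j)=1$. Put
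\[
X_i=\xi_i\sum_jc_jZ_{i,j}f_j,\qquad c_j=(j\norm{Z_{0,j}}_\infty)^{-1}.
\]
These curves are continuous and bounded by one. The score has coordinates $c_jZ_{i,j}$, and the factors $c_j$ affect neither the class nor $D_n^\circ$. At index $n(k)$, the full statistic $D_n^\circ$ is at least that of $Z^{(k)}$. Hence, with probability tending to one,
\[
S^\circ_{n(k)}\ge2^{k-2}\bigl(1-A^{(k-1)}/A^{(k)}\bigr)^{1/2}-1\longrightarrow\infty.\qedhere
\]
\end{proof}

\end{document}
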